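\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{fact}{\textbf{Fact}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Zero-Norm Distance to Controllability of Linear Systems:
A Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-norm distance to controllability (ZNDC) of a pair $(A,B)$ counts how
many of its entries must be changed before it becomes controllable. Zhang, Xia,
Zhan and Sun proved that computing it is NP-hard, and stays so if only $A$ may
be changed. Their result rests on three successive reductions, the first of
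which is Olshevsky's hardness theorem for minimal controllability. We replace
all three by one. From a graph on $N$ vertices we build a single-input system
with $N+1$ states whose ZNDC, in both versions, equals the domination number of
the graph. Each half of this identity is one application of the eigenvector
test for controllability. We also give direct proofs of the same authors' upper
and lower bounds, and of their criterion for a perturbation pattern to be
feasible.
\end{abstract}

\begin{IEEEkeywords}
Network controllability, sparse perturbations, NP-hardness, dominating set,
structural controllability
\end{IEEEkeywords}

\section{Introduction}

A recurring question in the control of large networks is how few local
interventions suffice for controllability \cite{survey}. In the minimal
controllability problem (MCP) of Olshevsky \cite{Ols}, the state matrix is fixed
and one looks for a sparsest input vector. Zhang, Xia, Zhan and Sun \cite{ZXZS}
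start instead from an uncontrollable pair $(A,B)$ and change as few of its
entries as possible. They call the minimum the zero-norm distance to
controllability (ZNDC). Their main result is that the ZNDC is NP-hard to
compute, whether or not $B$ may be changed
\cite[Theorem 2 and Corollary 1]{ZXZS}.

The known proof follows the chain
\[
\text{hitting set}\ \longrightarrow\ \text{MCP}\ \longrightarrow\ \text{ZNDC}
\ \longrightarrow\ \text{ZNDC with $B$ fixed}.
\]
The last two reductions are in \cite{ZXZS}. The first, which carries the
combinatorial difficulty, is quoted there from \cite{Ols}. It makes the sets to
be hit appear in the supports of left eigenvectors. An eigenvector matrix is
square and invertible, while an incidence matrix need be neither. The incidence
matrix is therefore padded with auxiliary coordinates, and an exchange argument
shows that a solution gains nothing by using them. Later work reproved the
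equivalence of several variants of the MCP \cite{Zhou}, reduced the MCP to set
cover \cite{Peq}, and treated selection from a given list of actuators
\cite{BJ}. For the hardness of the MCP itself, the 2026 survey
\cite[Section 3.2.3]{survey} still presents the padded construction. The chain
above is the simplest earlier proof of the ZNDC theorem that we know.

Our observation is that the obstacle disappears if one starts from the
dominating set problem. The closed neighborhoods of a graph have a square
incidence matrix with a nonzero diagonal. Enlarging that diagonal makes the
matrix invertible \emph{without changing any support}. No padding is needed, and
hence no exchange argument. This paper gives new proofs of three results of
\cite{ZXZS}.
\begin{itemize}
\item Complexity (the main result): For one explicit single-input system, both
versions of the ZNDC equal the domination number of a given graph. Both are
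therefore NP-hard (Theorem~\ref{thm:main}).
\item Bounds: The upper bound $n-\rank B$ and the lower bound by dedicated
inputs are proved without structural controllability theory
(Theorem~\ref{thm:bounds}).
\item Feasible patterns: The rank and reachability criterion, which \cite{ZXZS}
derives from \cite{CM,ZZ}, is proved from the common divisors of the minors of
one matrix (Theorem~\ref{thm:pattern}).
\end{itemize}
The three proofs are logically independent, and none invokes a result of
\cite{ZXZS} or \cite{Ols}. The heuristic algorithms of \cite{ZXZS} are not
treated here.

Several ingredients of the main proof are borrowed. Prescribing left
eigenvectors through $V^{-1}\diag(1,2,\dots)V$, with $V$ nonnegative and
diagonally dominant, is Olshevsky's idea \cite{Ols}. That the perturbed rows
must meet the support of every uncontrollable left eigenvector is observed in
\cite{ZXZS}, as is the use of an integrator to turn an input column into a
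column of the state matrix. Dominating sets were used in \cite{WMG}, with a
different construction, for conjunctive Boolean networks. What we add is the use
of closed neighborhoods as eigenvector supports, and the resulting exact
identity for both problems at once.

Section~\ref{sec:problem} states the problems and Section~\ref{sec:prelim}
recalls two textbook facts. Section~\ref{sec:main} proves the main theorem.
Sections~\ref{sec:bounds} and~\ref{sec:pattern} treat the bounds and the
criterion, and Section~\ref{sec:end} concludes.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit column
vector, and $\mathbf 1_S=\sum_{i\in S}e_i$. For a matrix $M$, $\|M\|_0$ is its
number of nonzero entries, $\sigma(M)$ its spectrum, and $M(S,T)$ its submatrix
with rows in $S$ and columns in $T$. A colon selects all rows or all columns.
Left eigenvectors are nonzero row vectors, possibly complex.

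\section{Problem Formulation}\label{sec:problem}

Let $\dot x=Ax+Bu$, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and
$m\ge1$. Following \cite{ZXZS}, the ZNDC is
\begin{equation}\tag{$\mathcal P_1$}
r_c(A,B)=\min\bigl\{\|[\Delta A,\Delta B]\|_0:\
(A+\Delta A,\,B+\Delta B)\text{ is controllable}\bigr\},
\end{equation}
where the perturbations are real. With $B$ held fixed, the problem becomes
\begin{equation}\tag{$\mathcal P_1'$}
r_c'(A,B)=\min\bigl\{\|\Delta A\|_0:\
(A+\Delta A,\,B)\text{ is controllable}\bigr\},
\end{equation}
with $\min\emptyset=\infty$. Clearly $r_c\le r_c'$. In statements about
complexity, $A$ and $B$ have rational entries written in binary.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[Kalman and Popov--Belevitch--Hautus (PBH) tests \cite{Kai}]
\label{fact:pbh}
Each of the following is equivalent to controllability of $(A,B)$:
(i) $\mathcal C(A,B)=[B,AB,\dots,A^{n-1}B]$ has rank $n$;
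(ii) $wB\ne0$ for every left eigenvector $w$ of $A$;
(iii) $[\lambda I-A,B]$ has rank $n$ for every $\lambda\in\mathbb C$.
\end{fact}

Let $\mathcal G$ be a simple undirected graph on $[N]$. The closed neighborhood
$\Gamma_i$ consists of $i$ and its neighbors. A set $S\subseteq[N]$ is
\emph{dominating} if it meets every $\Gamma_i$. The least size of such a set is
the domination number $\gamma(\mathcal G)$.

\begin{fact}[{\cite[Problem GT2]{GJ}}]\label{fact:dom}
Given $\mathcal G$ and $k$, deciding whether $\gamma(\mathcal G)\le k$ is
NP-complete.
\end{fact}

\section{Computational Complexity}\label{sec:main}

\begin{theorem}\label{thm:main}
From a graph $\mathcal G$ on $[N]$ one can compute in polynomial time a rational
single-input pair $(A,B)$ with $N+1$ states such that
\[
r_c(A,B)=r_c'(A,B)=\gamma(\mathcal G).
\]
Hence $\mathcal P_1$ and $\mathcal P_1'$ are both NP-hard, already for $m=1$.
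\end{theorem}

\begin{pf}
Let $M$ be the adjacency matrix of $\mathcal G$. The matrix $V=NI_N+M$ is
strictly diagonally dominant, so it is invertible. Put
\[
F=V^{-1}\diag(1,\dots,N)\,V,\qquad
A=\begin{bmatrix}F&0\\0&0\end{bmatrix},\qquad B=e_{N+1}.
\]
Gaussian elimination computes these in polynomial time. The $i$th row $v_i$ of
$V$ is nonnegative, has support $\Gamma_i$, and satisfies $v_iF=i\,v_i$. We show
that $\gamma(\mathcal G)\le r_c$ and $r_c'\le\gamma(\mathcal G)$.

Let $(A+\Delta A,B+\Delta B)$ be controllable, and let $R$ index the nonzero
rows of $[\Delta A,\Delta B]$. If $R$ missed some $\Gamma_i$, then $w=[v_i,0]$
would satisfy $w(A+\Delta A)=i\,w$ and $w(B+\Delta B)=0$, contrary to the PBH
test. So $R\cap[N]$ is dominating, and
$\gamma(\mathcal G)\le|R|\le\|[\Delta A,\Delta B]\|_0$.

Conversely, let $S$ be dominating. Change $|S|$ entries of $A$ to get
\[
A_S=\begin{bmatrix}F&\mathbf 1_S\\0&0\end{bmatrix}.
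\]
The vectors $w_0=[0,\dots,0,1]$ and $w_i=[\,i\,v_i,\ v_i\mathbf 1_S\,]$,
$i\in[N]$, satisfy $w_iA_S=i\,w_i$ for $0\le i\le N$. These $N+1$ eigenvalues
are distinct, so up to scaling $A_S$ has no other left eigenvectors. Now
$w_0B=1$, and $w_iB=v_i\mathbf 1_S>0$ because $S$ meets $\Gamma_i$. By the PBH
test $(A_S,B)$ is controllable, so $r_c'\le|S|$.

Since $r_c\le r_c'$, the identity follows, and Fact~\ref{fact:dom} gives the
hardness.
\end{pf}

\begin{example}
For the path with edges $\{1,2\}$ and $\{2,3\}$,
\[
V=\begin{bmatrix}3&1&0\\1&3&1\\0&1&3\end{bmatrix},\qquad
F=\frac1{21}\begin{bmatrix}18&-7&3\\9&42&-9\\-3&7&66\end{bmatrix}.
\]
The set $\{2\}$ is dominating. After the $(2,4)$ entry of $A$ is set to $1$, the
left eigenvectors are $[0,0,0,1]$, $[3,1,0,1]$, $[2,6,2,3]$ and $[0,3,9,1]$.
None ends in zero, so this one change gives controllability.
\end{example}

\begin{remark}
For comparison, given $p$ subsets of $[q]$ with incidence matrix $C$, the
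eigenvector matrix used in \cite{Ols} is
\[
\begin{bmatrix}2I_q&0&\mathbf 1_{[q]}\\ C&(q+1)I_p&0\\0&0&1\end{bmatrix}.
\]
To recover a hitting set from an input vector, one makes the vector nonnegative,
shows that its last coordinate is forced, and moves its support off the $p$
middle coordinates one at a time. Two more reductions then transfer optimality
to $\mathcal P_1$ and to $\mathcal P_1'$. None of these steps occurs above,
where the perturbed rows in $[N]$ already form a dominating set.
\end{remark}

\begin{remark}
The NP-hardness of the MCP, which is the input to the proof in \cite{ZXZS}, is
here a by-product. The pair $(F,b)$ is controllable exactly when $Vb$ has no
zero entry. This forces the support of $b$ to be dominating, and it holds for
$b=\mathbf 1_S$ with $S$ dominating. So the sparsest such $b$ has
$\gamma(\mathcal G)$ nonzero entries. This does not recover the refinement to
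symmetric state matrices in \cite{Ols}.
\end{remark}

\section{Upper and Lower Bounds}\label{sec:bounds}

The next statement is \cite[Theorem 3]{ZXZS}. For the upper bound we perturb the
same subdiagonal as its authors do. They verify feasibility through a rank
formula for mixed matrices and an auxiliary graph. We instead scale the
perturbation until $A$ is negligible.

\begin{theorem}\label{thm:bounds}
For every real pair $(A,B)$ with $m\ge1$,
\[
\min\bigl\{|J|:\ J\subseteq[n],\ (A,[B,I_n(:,J)])\text{ is controllable}\bigr\}
\ \le\ r_c(A,B)\ \le\ n-\rank B .
\]
\end{theorem}

\begin{pf}
For the lower bound, let $J$ index the nonzero rows of an optimal
$[\Delta A,\Delta B]$, so that $|J|\le r_c$. A left eigenvector of $A$ that
annihilates $[B,I_n(:,J)]$ also annihilates $[\Delta A,\Delta B]$. It would thus
violate the PBH test for the perturbed pair. So there is none, and
$(A,[B,I_n(:,J)])$ is controllable.

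For the upper bound, first let $r=\rank B\ge1$. Renumber the states so that the
first $r$ rows of $B$ are independent, and choose $K\in\R^{m\times r}$ such that
the first $r$ rows of $BK$ form $I_r$. Let
$L=\sum_{i=1}^{n-r}e_{i+r}e_i^{\top}$ be the downward shift by $r$ places. The
first $n$ columns of $[BK,LBK,L^2BK,\dots]$ form a lower triangular matrix with
unit diagonal. Hence $\mathcal C(L,B)$ has rank $n$. By continuity, so does
$\mathcal C(L+\varepsilon A,B)$ for some $\varepsilon>0$. Dividing the state
matrix by $\varepsilon$ only rescales the blocks of this matrix. Therefore
$(A+\varepsilon^{-1}L,B)$ is controllable, and $\|\varepsilon^{-1}L\|_0=n-r$.

If $B=0$, set one entry of $B$ to $1$ and apply the case $r=1$. This changes $n$
entries in total.
\end{pf}

\section{Structural Controllability of a Perturbation Pattern}
\label{sec:pattern}

Fix a \emph{pattern} $\Omega\subseteq[n]\times[n+m]$. Let
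$\Delta=[\Delta A,\Delta B]$ have an independent variable $\theta_{ij}$ at each
position $(i,j)\in\Omega$ and zeros elsewhere. Call $\Omega$ \emph{feasible} if
$(A+\Delta A,B+\Delta B)$ is controllable for some real $\theta$. Over the field
$\R(s,\theta)$, define
\[
P=[\,sI-A-\Delta A,\ B+\Delta B\,],\quad
G=\begin{bmatrix}(sI-A-\Delta A)^{-1}\\0_{m\times n}\end{bmatrix},\quad
H=\begin{bmatrix}(sI-A-\Delta A)^{-1}(B+\Delta B)\\ I_m\end{bmatrix}.
\]
Let $G_0$ and $H_0$ be the values of $G$ and $H$ at $\theta=0$. The auxiliary
digraph of \cite{ZXZS} has vertices $u_1,\dots,u_m$, $x_1,\dots,x_n$,
$z_1,\dots,z_{n+m}$ and edges
\[
u_l\to z_k\ \text{ if }H_0(k,l)\ne0,\qquad
x_i\to z_k\ \text{ if }G_0(k,i)\ne0,\qquad
z_j\to x_i\ \text{ if }(i,j)\in\Omega .
\]
A vertex is \emph{input-reachable} if a path from some $u_l$ leads to it. The
following is \cite[Theorem 1]{ZXZS}, with its matroid intersection condition
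written out as (a$'$). Our proof uses the fact that a variable of degree one can
occur in only one factor of a product. This device is classical in the study of
structured determinants; see \cite{HM,Mur}.

\begin{theorem}\label{thm:pattern}
The pattern $\Omega$ is feasible if and only if both of the following hold:
\begin{itemize}
\item[(a)] for each $\lambda\in\sigma(A)$, $P(\lambda,\theta)$ has rank $n$ for
some real $\theta$;
\item[(b)] every $z_k$ is input-reachable.
\end{itemize}
These conditions are respectively equivalent to:
\begin{itemize}
\item[(a$'$)] for each $\lambda\in\sigma(A)$, some set of $n$ indices selects
independent columns in both $X=[I_n,\lambda I-A,B]$ and
$Y=[\Delta^{\top},I_{n+m}]$, the latter over $\R(\theta)$;
\item[(b$'$)] every edge $x_i\to z_k$ has an input-reachable endpoint.
\end{itemize}
\end{theorem}

\begin{pf}
The upper block $Z$ of $H$ satisfies $(sI-A)Z=B+\Delta H$. Multiplying this
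equation by $(sI-A)^{-1}$, or differentiating it, gives
\begin{equation}\label{eq:H}
H=H_0+G_0\Delta H,\qquad
\frac{\partial H}{\partial\theta_{ij}}=G(:,i)\,H(j,:).
\end{equation}

\emph{Step 1: (b) holds if and only if $H$ has no zero row.}
An edge $u_l\to z_k$ gives $H(k,:)\ne0$, as one sees at $\theta=0$. If
$H(j,:)\ne0$ and $z_j\to x_i\to z_k$, then $G(k,i)\ne0$, so by \eqref{eq:H} the
row $H(k,:)$ has a nonzero derivative. By induction along paths, (b) makes every
row nonzero. Conversely, suppose that the set $U$ of indices of unreachable
$z_k$ is nonempty. Then $H_0(U,:)=0$, and $(G_0\Delta)(k,j)=0$ whenever
$k\in U$ and $j\notin U$. So \eqref{eq:H} gives
$\bigl(I-(G_0\Delta)(U,U)\bigr)H(U,:)=0$. The first factor is invertible, since
it equals $I$ at $\theta=0$. Hence $H(U,:)=0$.

\emph{Step 2: necessity.}
Condition (a) follows from the PBH test. If (b) fails, then $H(k,:)=0$ for some
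$k$, and necessarily $k\le n$. Expanding in powers of $1/s$ shows that row $k$
of $\mathcal C(A+\Delta A,B+\Delta B)$ vanishes for all $\theta$. So $\Omega$ is
not feasible.

\emph{Step 3: sufficiency.}
Assume (a) and (b). Let $d$ be the greatest common divisor in $\R[s,\theta]$ of
the minors $p_K=\det P(:,K)$, $|K|=n$. Each $p_K$ has degree at most one in each
$\theta_{ij}$. So if $d$ involved $\theta_{ij}$, no quotient $p_K/d$ would. By
Cramer's rule the entries of $Z$ are ratios $\pm p_K/p_{[n]}$, and we would get
$\partial H/\partial\theta_{ij}=0$. This contradicts \eqref{eq:H}, because
$G(:,i)\ne0$ and, by Step 1, $H(j,:)\ne0$. Thus $d\in\R[s]$.

Setting $\theta=0$ in $p_{[n]}$ shows that $d$ divides $\det(sI-A)$. A root of
$d$ would therefore be an eigenvalue of $A$ at which every $p_K$ vanishes for
all $\theta$, contrary to (a). So $d$ is constant. By Gauss's lemma the $p_K$
have no common factor in $\R(\theta)[s]$ either. B\'ezout's identity, with
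denominators cleared, gives $\sum_Kc_Kp_K=c$ with $c_K\in\R[s,\theta]$ and
$0\ne c\in\R[\theta]$. For any real $\theta$ with $c(\theta)\ne0$, the matrix
$P(s,\theta)$ has rank $n$ at every $s\in\mathbb C$. So $\Omega$ is feasible.

\emph{Step 4: the equivalent forms.}
All edges $u_l\to z_{n+l}$ are present. So are all edges $x_i\to z_i$, because
$(sI-A)^{-1}=s^{-1}I+O(s^{-2})$. Hence (b$'$) implies (b), and the converse is
immediate.

For (a$'$) we give the standard argument for the rank of a mixed matrix
\cite{Mur}. The product $XY^{\top}=\Delta+[\lambda I-A,B]$ equals
$P(\lambda,\theta)$ after the variables in $\Delta A$ change sign. By the
Cauchy--Binet formula, its minor on the columns $K$ is
\[
\sum_{|T|=n}\det X(:,T)\,\det Y(K,T).
\]
Let $T$ consist of the columns $T_1$ of $\Delta^{\top}$ and the columns $T_2$ of
$I_{n+m}$. If $\det Y(K,T)\ne0$, then $T_2\subseteq K$ and
$\det Y(K,T)=\pm\det\Delta(T_1,K\setminus T_2)$, an empty determinant being $1$.
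For fixed $K$, any monomial of this determinant determines $T_1$ and $T_2$, so
different terms of the sum cannot cancel. Thus some minor is a nonzero
polynomial exactly when some term, for some $K$, is nonzero. This is the
equivalence of (a) and (a$'$).
\end{pf}

\section{Conclusions}\label{sec:end}

The closed neighborhoods of any graph are the supports of the left eigenvectors
of an easily computed matrix. This turns the domination number into a ZNDC, and
one reduction proves the hardness theorem of \cite{ZXZS} both with and without
perturbations of the input matrix. The bounds and the feasibility criterion of
that paper likewise need only the Kalman and PBH tests and elementary algebra.

\end{document}
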